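# A Graphical Criterion for Interpreting Partial Regression Coefficients as Averages of Controlled Total Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a partial regression coefficient that suffers from post-treatment bias is nevertheless a weighted average of controlled total effects. First, we give a necessary and sufficient condition for linear structural equation models on arbitrary acyclic directed mixed graphs. The condition can be checked in linear time, and its main requirement is that a certain contraction of the causal paths be series–parallel. Whenever it fails, the coefficient can be arbitrarily negative although all causal paths have positive effects that sum to one. Second, under the condition we find the sharp range of the coefficient as the error covariance varies, and we bound the bias in terms of the reliabilities of the controls. These results use only second moments. For a class of log-concave errors, the same range contains every slope of the conditional expectation.

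## 1 Introduction

A partial regression coefficient is usually called causal when it equals a specified causal effect. In linear structural equation models (SEMs), the single-door and back-door criteria guarantee such an equality (Pearl, 1998; Spirtes et al., 1998). Shimokawa (2025) unified them in the selective-door criterion. It characterizes when the coefficient of a treatment $X$, in the regression of an outcome $Y$ on $X$ and controls $\mathbf Z$, equals the effect that does not pass through $\mathbf Z$.

Failure of this equality can mean two very different things. The controls may weaken some causal paths, so that the coefficient is still an average of causal effects. Or they may produce a number whose sign is opposite to that of every causal path. Our objective is to tell these cases apart from the graph.

| Graph | Edges |
|---|---|
| (a) | $X\to Y,\quad X\to M_1\to Y,\quad M_1\to Z_1\to Z_2\to Y,\quad X\leftrightarrow Z_2$ |
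| (b) | $X\to M_1\to Y,\quad X\to M_2\to Y,\quad M_1\to M_2,\quad M_2\to Z$ |

*Figure 1: Two graphs with post-treatment controls*

In Figure 1(a), suppose that $M_1$ is unobserved. No subset of $\{Z_1,Z_2\}$ satisfies the selective-door criterion. Yet the regression that includes both controls always gives

$$\beta=a_{YX}+\lambda\,a_{M_1X}a_{YM_1},\qquad 0<\lambda<1. \tag{1.1}$$

This is an average of two controlled total effects, one with $M_1$ held fixed and one with $M_1$ left free.

In Figure 1(b), the only control is a noisy measurement of a mediator, so one might expect the same behavior. Let all path coefficients be $1$. Let the error of $M_1$ have variance $10$ and the other errors variance $1$. Each of the three causal paths has effect $1$, but

$$\beta=3-2\cdot\tfrac{21}{12}=-\tfrac12 .$$

If $Z$ measures $M_1$ instead, then $\beta$ lies between $1$ and $3$ for all error variances.

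This paper makes two main contributions. First, we introduce the *sliding-door criterion* and prove a dichotomy. If it holds, $\beta$ is the expected causal effect when certain vertices are held fixed independently at random. If it fails, the effects of the causal paths neither guarantee the sign of $\beta$ nor bound it up to any constant factor. Second, under the criterion we determine the sharp range of post-treatment bias.

The closest earlier results are the following. Shimokawa (2025) characterizes zero bias and expresses nonzero post-treatment bias through the biases of the other coefficients, which leaves its sign and size open. Pearl (2013) computes the bias from a child of a mediator or of the outcome in small graphs, and Cinelli et al. (2024) catalogue such controls. Peña (2020a,b) gives sufficient conditions under which conditioning multiplies a covariance by a positive factor. Measurement error in a single mediator is well understood (VanderWeele et al., 2012), and it is known to be less predictable in larger path models (Cole and Preacher, 2014). The requirement that an estimand be a nonnegatively weighted sum of effects comes from econometrics, where the sum runs over subpopulations (Blandhol et al., 2022). To our knowledge, no graphical characterization of the corresponding property for causal paths has been given.

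Section 2 defines the criterion, and Section 3 states the main theorems. Section 4 relates them to nonparametric regression and to conditional path analysis. Section 5 concludes. Proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Model Setup

Let $G$ be an acyclic directed mixed graph. Its vertices are identified with random variables, some possibly unobserved, that satisfy

$$v=\sum_{s\in\mathbf{PA}(v)}a_{vs}\,s+u_v .$$

The parameter space $\Theta$ consists of the pairs $(\mathbf A,\mathbf\Sigma)$ with two properties. The matrix $\mathbf A=(a_{vs})$ is nonzero exactly on the directed edges. The matrix $\mathbf\Sigma=\operatorname{Var}(\mathbf u)$ is positive definite, and its off-diagonal entries are nonzero exactly on the bidirected edges.

Fix distinct vertices $X,Y$ and a set $\mathbf Z$ of other vertices, called *controls*.

### 2.2 Graph Terminology and Notation

Let $G_0$ be $G$ without the directed edges that leave $\mathbf Z$. **From now on, directed paths and ancestors refer to $G_0$.** Paths may have length zero, and every vertex is its own ancestor. Disjoint paths have no vertex in common, and $P[s,t]$ is the part of $P$ from $s$ to $t$.

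A *causal path* is a directed path from $X$ to $Y$. We assume that one exists; otherwise our question is whether $\beta\equiv0$, which d-separation decides. Let $\mathbf M$ be the set of vertices other than $X$ on causal paths, so that $Y\in\mathbf M$. A vertex $m\in\mathbf M$ is *tapped* if some directed path from $m$ to a control has no other vertex in $\mathbf M$.

Put $\mathbf O=\{X\}\cup\mathbf M\cup\mathbf Z$. A *feed* of $v\in\mathbf O$ is a directed path ending at $v$ whose other vertices lie outside $\mathbf O$. The latent projection $G^*$ of $G_0$ (Verma and Pearl, 1990) has vertex set $\mathbf O$ and the following edges between distinct vertices:

- $s\to v$, if a directed path from $s$ to $v$ has no interior vertex in $\mathbf O$;
- $s\leftrightarrow v$, if $s$ and $v$ have feeds that start at the same vertex or at the two ends of a bidirected edge.

A *district* is a connected component of the bidirected part of $G^*$.

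A directed graph with one source and one sink is *series–parallel* if it is built from single edges by two operations. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and also the two sinks. We use the following classical result (Duffin, 1965; Valdes et al., 1982).

**Fact 2.1.** An acyclic directed graph with one source and one sink is series–parallel if and only if it contains no subdivision of the Wheatstone bridge
$$v_1\to v_2,\quad v_1\to v_3,\quad v_2\to v_3,\quad v_2\to v_4,\quad v_3\to v_4 .$$
This property can be tested in linear time.

### 2.3 Gate Graph and the Sliding-Door Criterion

**Definition 2.2 (Gate graph).** A vertex $m\in\mathbf M$ is a *gate* if $m=Y$, or if there are directed paths from $m$ to $Y$ and from $m$ to a control that share only $m$. The *gate graph* $\Gamma$ has $X$ and the gates as vertices. For $s\ne t$, it has an edge $s\to t$ if some directed path from $s$ to $t$ has no gate in its interior.

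The graph $\Gamma$ is acyclic, with unique source $X$ and unique sink $Y$. By Lemma 6.2, all directed paths from $m\in\mathbf M$ to $Y$ have the same first gate. We denote it by $\operatorname{gate}(m)$.

**Definition 2.3 (Ports).** The *ports* of a district $D$ are:

- the *treatment port*, if $X\in D$ or $X$ is a parent in $G^*$ of a control in $D$;
- the *outlet of $m$*, for each $m\in\mathbf M$ that is a parent in $G^*$ of a control in $D$;
- the *inlet of $g$*, for each gate $g$ that equals $\operatorname{gate}(m)$ for some $m\in D\cap\mathbf M$.

**Definition 2.4 (Sliding-door criterion).** The set $\mathbf Z$ satisfies the *sliding-door criterion* relative to $(X,Y)$ if

1. every district has at most one port, and
2. the gate graph is series–parallel.

Condition 1 gives each district at most one role. It may be associated with the treatment, measure one vertex of $\mathbf M$, or carry errors that merge at one gate. The controls in districts whose port is the outlet of $m$ are called the *proxies* of $m$.

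In Figure 1(a), the districts are $\{X,Z_2\}$, $\{Z_1\}$, $\{M_1\}$ and $\{Y\}$, and both conditions hold. In Figure 1(b), both mediators are gates and $\Gamma$ is the bridge. If $Z$ measures $M_1$ instead, then $M_2$ is no longer a gate and $\Gamma$ is series–parallel.

### 2.4 Controlled Total Effect

The effect $a_\pi$ of a causal path $\pi$ is the product of its path coefficients (Wright, 1921). For $\mathbf W\subset\mathbf M$, let

$$\tau_{\mathbf W}=\sum_{\pi:\ \pi\cap\mathbf W=\emptyset}a_\pi,\qquad \tau=\tau_\emptyset .$$

If $Y\notin\mathbf W$, this is the $(\mathbf Z\cup\mathbf W)$-controlled total effect of Shimokawa (2025). If $Y\in\mathbf W$, the outcome itself is held fixed and $\tau_{\mathbf W}=0$.

Let $\mathbf C$ be the set of gates, with $Y$ omitted if it is not tapped. Write $\tau_{\min}$ and $\tau_{\max}$ for the least and greatest $\tau_{\mathbf W}$ over $\mathbf W\subset\mathbf C$.

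## 3 Causation and Regression

### 3.1 Problem Formulation

Let $\beta$ be the coefficient of $X$ in the population least squares regression of $Y$ on a constant, $X$ and $\mathbf Z$. We ask for which graphs $\beta$ is a convex combination of the effects $\tau_{\mathbf W}$ at every point of $\Theta$. The weights may depend on the parameter.

### 3.2 Main Result

**Theorem 3.1 (Sliding-door adjustment).** *Suppose that $\mathbf Z$ satisfies the sliding-door criterion. For every parameter there are numbers $\lambda_g\in(0,1]$, $g\in\mathbf C$, such that*

$$\beta=\sum_\pi a_\pi\prod_{g\in\pi\cap\mathbf C}\lambda_g=\sum_{\mathbf W\subset\mathbf C}p(\mathbf W)\,\tau_{\mathbf W},\qquad p(\mathbf W)=\prod_{g\in\mathbf W}(1-\lambda_g)\prod_{g\in\mathbf C\setminus\mathbf W}\lambda_g .$$

Thus Wright's path rule survives, with each gate transmitting a fraction of the effect that reaches it. The proof computes these fractions by an explicit recursion. The converse is Theorem 3.6.

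**Corollary 3.2 (Exact adjustment).** *The equality $\beta=\tau$ holds throughout $\Theta$ if and only if the sliding-door criterion holds and no vertex is tapped.*

By Theorems 3.1 and 3.7 of Shimokawa (2025), this special case is the selective-door criterion.

**Corollary 3.3 (Mediators measured with error).** *Suppose that $G$ has no bidirected edges and that every vertex outside $\mathbf Z$ lies on a causal path. Suppose that $\mathbf Z$ consists of one childless vertex for each $m\in\mathbf M\setminus\{Y\}$, with $m$ as its only parent. Then $\beta$ is always a convex combination of controlled total effects if and only if $G-\mathbf Z$ is series–parallel.*

Here $\beta$ is the usual regression estimand for the direct effect. A model with any number of parallel mediators passes the test. The standard model with two serial mediators and all forward edges fails it, because it contains the bridge.

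**Proposition 3.4.** *The sliding-door criterion can be checked in time linear in the size of $G$.*

### 3.3 Post-Treatment Bias

Suppose that the criterion holds. For a tapped vertex $m$, let $\rho_m$ be the squared multiple correlation of $m$ with its proxies, computed with the coefficients on edges leaving $\mathbf Z$ set to zero. For one classical measurement, $\rho_m$ is its reliability.

**Theorem 3.5.** *Suppose that $\mathbf Z$ satisfies the sliding-door criterion.*

*(i) For almost every $\mathbf A$, we have $\inf_{\mathbf\Sigma}\beta=\tau_{\min}$ and $\sup_{\mathbf\Sigma}\beta=\tau_{\max}$.*

*(ii) The weights in Theorem 3.1 can be chosen with $p(\emptyset)\ge\prod_{m\text{ tapped}}(1-\rho_m)$. In particular, if every $a_\pi\ge0$, then*

$$\beta\ \le\ \tau\ \le\ \frac{\beta}{\prod_{m\text{ tapped}}(1-\rho_m)} .$$

Part (i) shows that the gates, including those without proxies, are the vertices that the regression partly holds fixed. Consider $X\to M_1\to M_2\to Y$ with $M_1\to Y$ and $M_2\to Z$, and let all coefficients be $1$. Holding $M_2$ fixed lowers the effect from $2$ to $1$. Controlling for its proxy can lower $\beta$ almost to $0$, because $M_1$ is also a gate.

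Cinelli et al. (2024) regard control for a descendant of a mediator as overcontrol, whereas Shimokawa (2025) stresses the mechanism that it shares with collider bias. The criterion states how far the first reading extends. It holds for $X\to Y\to Z$, and for $X\to M_1\to Y$ with $M_1\to Z$. It fails for Figure 1(b), just as it fails for $X\to Y$ with $X\to Z\leftarrow Y$.

### 3.4 Necessity

**Theorem 3.6.** *If the sliding-door criterion fails, then:*

$$\text{for every }R>0,\text{ some parameter in }\Theta\text{ has all }a_\pi>0,\ \ \tau=1,\ \text{ and }\ \beta<-R. \tag{3.1}$$

*Consequently, the following are equivalent.*

1. *$\mathbf Z$ satisfies the sliding-door criterion.*
2. *At every parameter, $\beta$ is a convex combination of the $\tau_{\mathbf W}$, $\mathbf W\subset\mathbf M$.*
3. *$\beta\ge0$ whenever every causal path has a positive effect.*
4. *There is a constant $K$ such that $|\beta|\le K\sum_\pi|a_\pi|$ throughout $\Theta$.*

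Sign reversal is an open condition, so it then occurs on a set of positive measure. It need not occur almost everywhere: Figure 1(b) with unit coefficients and unit error variances has $\beta=1$.

## 4 Discussion

### 4.1 Relationship to Nonparametric Regression

With non-Gaussian errors, $\mu(x,\mathbf z)=\mathrm E[Y\mid X=x,\mathbf Z=\mathbf z]$ is generally nonlinear, and Theorem 3.1 does not describe it. The same criterion nevertheless controls its slopes. Call a density $e^{-U}$ *regular* if $U$ is $C^2$ and $cI\preceq\nabla^2U\preceq c'I$ for some $c,c'>0$.

**Theorem 4.1.** *Suppose that $\mathbf u$ has a regular density, and that any two disjoint sets of errors with no bidirected edge between them are independent. If $\mathbf Z$ satisfies the sliding-door criterion, then for all $x\ne x'$ and all $\mathbf z$,*

$$\tau_{\min}\le\frac{\mu(x',\mathbf z)-\mu(x,\mathbf z)}{x'-x}\le\tau_{\max}.$$

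Gaussian errors meet these assumptions. Hence the criterion is necessary here too, and the bounds are sharp for almost every $\mathbf A$.

Some restriction on the errors is needed. Take $X\to M_1\to Y$ and $M_1\to Z$ with unit coefficients and independent centered errors. If $u_{M_1}=\pm1$ and $u_Z\sim N(0,1/2)$, then $\mu(x,z)=x+\tanh(2(z-x))$, whose slope at $x=z$ is $-1$.

### 4.2 Relationship to Conditional Path Analysis and Network Theory

Peña (2020b) corrects a covariance by variance ratios at vertices shared by all open paths. The resulting factor is common to all paths, so it does not cover (1.1). Theorem 3.1 allows different paths to receive different factors, and Theorem 3.6 shows that no further graphs admit nonnegative factors. Peña's conditions exclude a control that is both a child of a shared mediator and confounded with it. Such a control violates Condition 1, so it can reverse the sign.

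Series–parallel graphs also characterize the electrical networks whose current directions do not depend on the resistances (Duffin, 1965), and the two-terminal networks free of Braess's paradox (Milchtaich, 2006). In our problem the relevant network is $\Gamma$, which depends on the controls. The causal paths themselves may contain bridges, and mediators with the same gate may be confounded.

## 5 Conclusion

Every choice of graph and controls falls into one of two classes. In the first, the regression coefficient is an average of controlled total effects, with an explicit sharp range. In the second, it can have the wrong sign and arbitrary size. The sliding-door criterion separates the classes in linear time.

The weights depend on unknown parameters, so the criterion does not by itself identify any single effect. Bounds on reliabilities turn it into bounds on $\tau$ when the causal paths share a sign. Nonlinear structural equations are not treated here.

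## 6 Appendix

### 6.1 Auxiliary Results

**Lemma 6.1.** *Setting the coefficients on edges leaving $\mathbf Z$ to zero changes neither $\beta$ nor any $a_\pi$.*

*Proof.* Let $v'$ be the variable generated from the same errors after the change. By induction along a topological order, $v=v'+\ell_v(\mathbf Z)$, where the linear form $\ell_v$ involves only controls that precede $v$. Hence $\mathbf Z'$ is an invertible linear transform of $\mathbf Z$, and $X-X'$ and $Y-Y'$ lie in the span of $\mathbf Z$. The coefficient of $X$ is therefore unchanged. Causal paths use none of the altered edges. ∎

A related operation appears in Peña (2020b). From now on we work with the model on $G_0$. Note that a directed path between two vertices of $\mathbf M\cup\{X\}$ extends to a causal path, and so stays in $\mathbf M\cup\{X\}$.

**Lemma 6.2.**

*(a) For each $m\in\mathbf M$, all directed paths from $m$ to $\{Y\}\cup\mathbf Z$ contain a gate and have the same first gate, $\operatorname{gate}(m)$.*

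*(b) If $\operatorname{gate}(s)\ne\operatorname{gate}(t)$, there are disjoint directed paths starting at $s$ and $t$, one ending at $Y$ and the other at a control.*

*(c) A vertex $m\in\mathbf M\setminus\{Y\}$ is a gate if and only if it is tapped or has two children in $\mathbf M$ with different gates. Otherwise $\operatorname{gate}(m)$ is the common gate of its children in $\mathbf M$.*

*Proof.* We first prove (b), assuming (a) for $s$, $t$ and their descendants in $\mathbf M$. Take directed paths from $s$ to $\operatorname{gate}(s)$ and from $t$ to $\operatorname{gate}(t)$. The function $\operatorname{gate}$ is constant on each, so they are disjoint. Any vertex $w$ therefore misses one of them, say the first. Either $\operatorname{gate}(s)=Y$, or one of the two paths that make it a gate avoids $w$. Thus no single vertex separates $\{s,t\}$ from $\{Y\}\cup\mathbf Z$.

Menger's theorem gives two disjoint paths between these sets. Stop each at its first visit to $\{Y\}\cup\mathbf Z$. If neither ends at $Y$, take a directed path from $s$ to $Y$, find its last vertex on either of the two, and reroute that one along it. This proves (b).

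Now prove (a) and (c) in reverse topological order, noting that (a) is trivial for gates. Let $m\ne Y$. If $m$ is tapped, it is a gate, since its paths to $Y$ stay in $\mathbf M$. If two of its children have different gates, it is a gate by (b). Otherwise, every directed path from $m$ to $\{Y\}\cup\mathbf Z$ begins with a child in $\mathbf M$, and so passes through the common gate of these children. Then $m$ is not a gate, and (a) holds. ∎

A *crossing* is a pair of disjoint directed paths, one from $X$ to a control $z$ and one from some $f\in\mathbf M$ to $Y$, where $f$ is an ancestor of $z$. A vertex $g$ *dominates* $v\in\mathbf M$ if every directed path from $X$ to $v$ contains $g$.

**Lemma 6.3.** *If there is no crossing, then (a) $\Gamma$ is series–parallel, and (b) every $g\in\mathbf C$ dominates some tapped vertex $h(g)$.*

*Proof.* (a) Suppose that $\Gamma$ contains a subdivided bridge on $v_1,\dots,v_4$. By acyclicity, $\Gamma$ has disjoint paths from $X$ through $v_1$ to $v_3$, and from $v_2$ through $v_4$ to $Y$. Each edge $s\to t$ of $\Gamma$ comes from a path whose vertices after $s$ all have gate $t$. So these two paths give disjoint paths $Q$ and $T$ in $G_0$, respectively.

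The gate $v_3\ne Y$ has paths $P_1$ to $Y$ and $P_2$ to a control $z$ that share only $v_3$. Let $c$ be the first vertex of $T$ on $P_1\cup P_2$. Then $c\ne v_3$, since $v_3\in Q$. Both $v_2$ and $v_3$ are ancestors of $z$.

- If $c\in P_1$, then $Q\,P_2$ and $T[v_2,c]\,P_1[c,Y]$ form a crossing.
- If $c\in P_2$, follow any directed path from $X$ to $v_2$ by $T[v_2,c]\,P_2[c,z]$. This path and $P_1$ form a crossing.

In both cases, disjointness follows from $Q\cap T=\emptyset$, the choice of $c$, and acyclicity.

(b) If $g$ is tapped, take $h(g)=g$. Otherwise $g\ne Y$, and $g$ has paths $P_1$ to $Y$ and $P_2$ to a control $z$ that share only $g$. The last vertex $h$ of $P_2$ in $\mathbf M$ is tapped. Suppose that a directed path $Q$ from $X$ to $h$ avoids $g$, and let $d$ be its first vertex on $P_2$.

If $Q[X,d]$ misses $P_1$, then $Q[X,d]\,P_2[d,z]$ and $P_1$ form a crossing. Otherwise, take $c\in Q[X,d]\cap P_1$. It is an ancestor of $z$ and differs from $g$. A directed path from $X$ to $g$, followed by $P_2$, then forms a crossing with $P_1[c,Y]$. Hence $g$ dominates $h$. ∎

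Substituting out the vertices outside $\mathbf O$ gives a linear SEM on $G^*$. Its error $u_v^*$ is a sum over the feeds of $v$, each term being the error at the start of the feed times the product of the coefficients along it. These errors are linearly independent. Errors in different districts are built from disjoint sets of original errors with no bidirected edge between them. In $G^*$, the vertex $X$ has no parents, and the directed edges into $\mathbf M$ are the edges of causal paths.

Under Condition 1, partition the controls as follows. Let $\mathbf Z_m^+$ be the proxies of $m$. Let $\mathbf Z_g^-$ be the controls in districts whose port is the inlet of $g$. Let $\mathbf Z_0$ be the rest. For an edge $s\to g$ of $\Gamma$, let $b_{gs}$ be the sum of the effects of the directed paths from $s$ to $g$ with no interior gate.

**Lemma 6.4.** *Under Condition 1, the gates $g$ and the proxies of the tapped vertices $m$ satisfy*

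$$g=\sum_{s\to g\text{ in }\Gamma}b_{gs}\,s+\tilde e_g,\qquad \mathbf Z_m^+=\mathbf c_m\,m+\boldsymbol\eta_m \tag{6.1}$$

*for some constant vectors $\mathbf c_m$. The blocks $(X,\mathbf Z_0)$, $(\tilde e_g,\mathbf Z_g^-)$ and $\boldsymbol\eta_m$ are mutually uncorrelated, and each has a nonsingular covariance matrix.*

*Proof.* Substitute out the vertices of $\mathbf M$ that are not gates. By Lemma 6.2(c), $\tilde e_g$ is $u_g^*$ plus a linear combination of the other $u_m^*$ with $\operatorname{gate}(m)=g$. By Condition 1, the controls in $\mathbf Z_g^-$ have no parents in $G^*$. Those in $\mathbf Z_m^+$ have no parent but $m$, and those in $\mathbf Z_0$ have no parent but $X$. Thus the blocks are full-rank linear images of the errors of disjoint families of districts. ∎

For counterexamples we use degenerate parameters. A *test model* has path coefficients on $G_0$ that may vanish and are nonnegative on causal paths. Its errors are linear combinations of independent standard normal *sources*. Each source enters one error, or the two errors at the ends of a bidirected edge. We require the linear map from the sources to $(X,\mathbf Z)$ to be onto. By Gaussian conditioning,

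$$\beta=\text{the value of }Y\text{ at the source vector of least norm with }X=1,\ \mathbf Z=\mathbf 0. \tag{6.2}$$

To *keep* a path means to give its edges coefficient $1$. Edges that are not kept have coefficient $0$. The error of $X$ always contains its own source $\xi_X$, and each control not used in a construction equals its own source.

**Lemma 6.5.** *Statement (3.1) holds if there is a test model with $\tau=0$ and $\beta<0$, or if there are test models with $\tau=1$ and $\beta$ arbitrarily negative. In particular, it holds if there is a crossing.*

*Proof.* Replace each zero path coefficient on an edge of $G$ by $\delta>0$. Add $\delta I$ to $\mathbf\Sigma$, and replace each zero covariance on a bidirected edge by $\delta^2$. For small $\delta$, this is a parameter in $\Theta$ with all $a_\pi>0$. As $\delta\to0$, both $\tau$ and $\beta$ converge to their values in the test model, because $\operatorname{Var}(X,\mathbf Z)$ is nonsingular there. Under either hypothesis, $\beta/\tau$ is therefore unbounded below. Rescaling $Y$ makes $\tau=1$.

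Given a crossing, let $Q$ be its path from $X$ to $z$ and $P$ its path to $Y$. A directed path from the start of $P$ to $z$ contains a segment from some $f\in P$ to $Q\setminus\{X\}$ whose interior avoids $P\cup Q$. Keep this segment, $Q$ and $P[f,Y]$, and put a source $\zeta$ at $f$. Then $z=X+\zeta$ and $Y=\zeta$. Hence $\tau=0$ and $\beta=-1$. ∎

Finally, we express Condition 1 through an undirected graph $J$. Its nodes are the controls and two *terminals* $v^-,v^+$ for each $v\in\mathbf M\cup\{X\}$. Each bidirected edge of $G^*$ is an edge of $J$, with any end $v\in\mathbf M\cup\{X\}$ replaced by $v^-$. Each edge $v\to z$ of $G^*$ into a control gives an edge between $v^+$ and $z$.

Label $X^-$ and $X^+$ with the treatment port, $m^+$ with the outlet of $m$, and $m^-$ with the inlet of $\operatorname{gate}(m)$. A *link* is a path in $J$ between terminals with different labels. A district with two ports gives a link. Conversely, a shortest link has only controls in its interior, so it exhibits two ports of one district. Thus **Condition 1 fails if and only if a link exists.**

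### 6.2 Proofs

**Proof of Theorem 3.1.** In (6.1), first partial out all the $\mathbf Z_g^-$. This replaces each $\tilde e_g$ by a residual $e_g$ with variance $\sigma_g>0$, and it leaves $\beta$ unchanged. Next drop $\mathbf Z_0$, whose residual on $X$ is uncorrelated with $Y$, $X$ and the proxies. Since $\beta$ depends only on covariances, we may take $X$, the $e_g$ and the $\boldsymbol\eta_m$ to be independent centered Gaussians.

Put $\kappa_m=\mathbf c_m^\top\operatorname{Var}(\boldsymbol\eta_m)^{-1}\mathbf c_m$ for tapped $m$, and $\kappa_g=0$ for the other gates. Now $\beta$ is the mean of $Y$ given that $X=1$ and all proxies vanish. By Bayes' formula,

$$\beta=\frac{\mathrm E[YL\mid X=1]}{\mathrm E[L\mid X=1]},\qquad L=\prod_g e^{-\kappa_gg^2/2}. \tag{6.3}$$

We evaluate this ratio for arbitrary $\sigma_g,\kappa_g\ge0$. Completing the square gives the following identity of measures in $w$:

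$$e^{-\kappa w^2/2}\,N(\nu,\sigma)=\lambda^{1/2}e^{-\lambda\kappa\nu^2/2}\,N(\lambda\nu,\lambda\sigma),\qquad\lambda=\frac1{1+\sigma\kappa}. \tag{6.4}$$

Fix a series–parallel construction of $\Gamma$. Let $H$ be a subgraph occurring in it, with source $s$, sink $t$ and set of interior vertices $H^\circ$. Every edge of $\Gamma$ at a vertex of $H^\circ$ belongs to $H$. Set $s=v$, generate $H^\circ$ from its equations, and define the *output* $T_H=\sum_{r\to t\text{ in }H}b_{tr}\,r$.

We claim that there are $\lambda_g\in(0,1]$ for $g\in H^\circ$, and $\sigma_H,\kappa_H\ge0$, all free of $v$, with the following property. The law of $T_H$, weighted by $\prod_{g\in H^\circ}e^{-\kappa_gg^2/2}$, is

$$\Big(\prod_{g\in H^\circ}\lambda_g\Big)^{1/2}e^{-\kappa_Hv^2/2}\,N(b_Hv,\sigma_H). \tag{6.5}$$

Here $b_H$ is the sum, over paths from $s$ to $t$ in $H$, of the product of the edge weights and the interior factors $\lambda_g$.

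For a single edge, the claim holds with $\sigma_H=\kappa_H=0$. In a parallel composition, the two parts are independent given $v$ and their outputs add. So $b_H$, $\sigma_H$ and $\kappa_H$ add. For the series composition of $H_1$ and $H_2$ at $m$, put

$$\sigma=\sigma_{H_1}+\sigma_m,\qquad\kappa=\kappa_m+\kappa_{H_2},\qquad\lambda_m=\frac1{1+\sigma\kappa}.$$

Applying (6.4) to $m=T_{H_1}+e_m$ gives (6.5) with

$$b_H=b_{H_1}\lambda_mb_{H_2},\qquad\sigma_H=\sigma_{H_2}+b_{H_2}^2\lambda_m\sigma,\qquad\kappa_H=\kappa_{H_1}+b_{H_1}^2\lambda_m\kappa .$$

This proves the claim. (The series step is the scalar composition rule of Kalman filtering; see Särkkä and García-Fernández, 2021.)

Apply (6.4) once more, to $Y=T_\Gamma+e_Y$, with $\lambda_Y=1/(1+(\sigma_\Gamma+\sigma_Y)\kappa_Y)$. This gives $\beta=\lambda_Yb_\Gamma$, where $\lambda_Y=1$ if $Y$ is not tapped. Expanding the $b_{gs}$ yields the first formula of the theorem. The second follows because a random set with law $p$ misses $\pi$ with probability $\prod_{g\in\pi\cap\mathbf C}\lambda_g$. ∎

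**Proof of Corollaries 3.2 and 3.3.** If no vertex is tapped, then $\mathbf C=\emptyset$, and Theorem 3.1 gives $\beta=\tau$. Conversely, $\beta\equiv\tau$ implies the criterion by Theorem 3.6. If some $m$ were tapped, Theorem 3.5(i) would give $\inf\beta\le\tau_{\{m\}}<\tau$ for almost every $\mathbf A$ with positive path coefficients.

In Corollary 3.3, each district is a single vertex with one port, and $\Gamma=G-\mathbf Z$. Apply Theorem 3.6. ∎

**Proof of Proposition 3.4.** Graph searches find $\mathbf M$ and the tapped vertices. Lemma 6.2(c) then computes $\operatorname{gate}$ in one pass. The edges of $\Gamma$ are the pairs $s\to\operatorname{gate}(m)$, where $s\to m$ lies on a causal path and $s$ is $X$ or a gate. Fact 2.1 tests Condition 2.

For Condition 1, discard from $G_0$ the edges of causal paths and the vertices that lie on no feed. Split each $v\in\mathbf M\cup\{X\}$ into $v^-$, which receives the arrowheads at $v$, and $v^+$, which receives the tails. Ignore directions, and call the result $J'$.

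Every edge of $J$ comes from a walk in $J'$. Conversely, assign to each remaining vertex outside $\mathbf O$ the ends of the feeds that start there, and assign to each node of $J$ itself. These sets are nonempty cliques of $J$. The sets at the two ends of an edge of $J'$ meet or are adjacent in $J$. Hence two terminals are connected in $J'$ exactly when they are connected in $J$, and one search of $J'$ detects a link. ∎

**Proof of Theorem 3.5.** (i) Theorem 3.1 gives $\tau_{\min}\le\beta\le\tau_{\max}$. It also rules out (3.1), so there is no crossing by Lemma 6.5. Choose $h(g)$ as in Lemma 6.3(b), and let $d_g$ be the total effect of $g$ on $h(g)$, with $d_g=1$ if they coincide. For almost every $\mathbf A$, all $d_g$ and all $\mathbf c_m$ are nonzero. Fix such an $\mathbf A$.

We may multiply all original errors that feed a district by a positive constant without leaving $\Theta$. So the $\sigma_g$, and the $\kappa_m$ for tapped $m$, can be given arbitrary positive values. The recursion above is continuous for nonnegative values. Hence every value of (6.3) in which some of these quantities vanish is a limit of attainable values of $\beta$.

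Fix $\mathbf W\subset\mathbf C$. Remove from it every vertex dominated by another of its vertices; this leaves $\tau_{\mathbf W}$ unchanged. For distinct $g,g'\in\mathbf W$, every directed path from $g'$ to $h(g)$ now contains $g$, since otherwise $g$ would dominate $g'$. By acyclicity, the $h(g)$ are distinct.

Set $\sigma_g=n$ and $\kappa_{h(g)}=1$ for $g\in\mathbf W$, and set all other $\sigma$ and $\kappa$ to zero. Given $X=1$, let $\mathbf w=(w_g)$ be the values of the vertices in $\mathbf W$. Then $h(g)=d_gw_g$, and $Y$ equals $\tau_{\mathbf W}$ plus a linear form in $\mathbf w$. The weighted density of $\mathbf w$ is proportional to

$$\exp\Big(-\frac12\sum_{g\in\mathbf W}d_g^2w_g^2-\frac{q(\mathbf w)}{2n}\Big)$$

for a fixed nonnegative quadratic polynomial $q$. Its mean tends to zero as $n\to\infty$. Thus (6.3) tends to $\tau_{\mathbf W}$, which proves (i).

(ii) Let $\mathbf\Omega$ be the covariance matrix of the gates given $X$ in the Gaussian model of (6.3), and let $\mathbf K=\operatorname{diag}(\kappa_g)$. Evaluate $\mathrm E[L\mid X=0]^2$ both by the recursion and as a Gaussian integral. Together with Hadamard's inequality, this gives

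$$p(\emptyset)=\prod_g\lambda_g=\det(I+\mathbf K^{1/2}\mathbf\Omega\mathbf K^{1/2})^{-1}\ge\prod_{m\text{ tapped}}(1+\kappa_m\Omega_{mm})^{-1}.$$

In (6.1), we have $\operatorname{Var}(m)\ge\Omega_{mm}$ and $1-\rho_m=(1+\kappa_m\operatorname{Var}(m))^{-1}$. This proves the bound on $p(\emptyset)$. If all $a_\pi\ge0$, then $0\le\tau_{\mathbf W}\le\tau$, and so $p(\emptyset)\tau\le\beta\le\tau$. ∎

**Proof of Theorem 3.6.** Statement 1 implies statement 2 by Theorem 3.1, and statement 2 implies statements 3 and 4. Both of these contradict (3.1). So it suffices to prove (3.1) when the criterion fails. If Condition 2 fails, Lemmas 6.3(a) and 6.5 apply. Suppose therefore that a link exists.

*Step 1: choice of a link.* If some link has an end $m^+$ with $m\in\mathbf M$, choose a shortest link of that kind. Otherwise choose any shortest link. Its interior contains no terminal, since a terminal there would give a shorter link of the required kind. It is also an induced path of $J$. Let $z_1,\dots,z_k$ be its interior controls, and let its ends belong to the vertices $s$ and $t$.

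*Step 2: realization of the link.* For each edge at an end $v^+$, keep a corresponding directed path with interior outside $\mathbf O$. For each other edge, keep two corresponding feeds, and add one new source to the errors at their starting vertices.

Each source then enters the projected errors of the two ends of its edge with positive coefficients. It enters no other projected error. Indeed, any vertex of $\mathbf O$ reached by these kept edges is a node of the link, and reaching a third node would create a triangle in an induced path. Likewise, a variable at an end $v^+$ enters, through these edges, only the equation of the neighboring control. Reaching another control would give a chord, and a directed path cannot return to $\mathbf M\cup\{X\}$.

So each edge of the link carries one quantity, either a source or the variable at an end. Each $z_j$ is a combination, with nonzero coefficients, of the quantities on its two edges. The equations $z_1=\dots=z_k=0$ therefore make all $k+1$ quantities fixed nonzero multiples of one another.

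The coefficient at either end can be multiplied by any nonzero real number, independently of the other end. At an end $v^+$, rescale the first edge of its path. At an end $v^-$, rescale the last edge of its feed or, if that feed has length zero, the coefficient of the source in $u_v$. None of these edges lies on a causal path.

We now add causal edges and evaluate (6.2). In every case the stated equations also show that the map from the sources to $(X,\mathbf Z)$ is onto.

*Step 3: ends $s^+$ and $t^+$.* Here $s\ne t$. Name them so that $t$ is not an ancestor of $s$. Keep directed paths from $X$ to $s$ and from $t$ to $Y$, which are then disjoint, and put a source at $t$. The link forces $t=\theta s$, where $\theta\ne0$ is at our disposal. Thus $\tau=0$ and $\beta=\theta$. Take $\theta<0$.

*Step 4: ends $s^+$ and $t^-$.* When its controls vanish, the link adds $\theta s$ to the equation of $t$, where $\theta\ne0$ is at our disposal.

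- Suppose that $t\in\mathbf M$ is not an ancestor of $s$. Keep directed paths from $X$ to $s$ and from $t$ to $Y$, which are disjoint. Then $\tau=0$ and $\beta=\theta$. Take $\theta<0$.
- Suppose that $t\in\mathbf M$ is an ancestor of $s$, possibly $s$ itself. Keep one causal path through both. Then $Y=s=t=1+\theta s$, so $\tau=1$ and $\beta=1/(1-\theta)$. Let $\theta\downarrow1$.
- Suppose that $t=X$, so that $s\in\mathbf M$. Keep a directed path from $s$ to $Y$, and put a source $\zeta$ at $s$. When the controls vanish, $X=\xi_X+\theta\zeta$ and $Y=\zeta$. The squared norm of the sources is then $\xi_X^2+c\zeta^2$ for some $c\ge1$. Hence $\tau=0$ and $\beta=\theta/(\theta^2+c)$. Take $\theta<0$.

*Step 5: ends $s^-$ and $t^-$.* When its controls vanish, the sources of the link lie on a line. Let $\xi$ be a unit-length coordinate on that line. The link adds $\alpha\xi$ to the equation of $s$ and $\alpha'\xi$ to that of $t$, where $\alpha,\alpha'\ne0$ are at our disposal.

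If one end is $X$, say $s$, keep a directed path from $t$ to $Y$. Then $\tau=0$ and $\beta=\alpha\alpha'/(1+\alpha^2)$, which can be made negative.

Otherwise $\operatorname{gate}(s)\ne\operatorname{gate}(t)$. By Lemma 6.2(b), after possibly swapping names, there are disjoint directed paths $P_s$ from $s$ to a control $z$ and $P_t$ from $t$ to $Y$. Let $m$ be the last vertex of $P_s$ in $\mathbf M$.

The part of $P_s$ after $m$ meets no kept feed. It cannot meet a feed of $s$ or $t$, since a directed path cannot return to $\mathbf M$. If it met a feed of some $z_j$, then $m^+$ would be adjacent to $z_j$ in $J$. A link with end $m^+$ would then exist, contrary to the choice in Step 1. In particular, $z$ is not on the link.

Let $Q$ be a directed path from $X$ to $s$.

- If $Q$ misses $P_t$, keep $Q$, $P_s$ and $P_t$. Then $z=X+\alpha\xi$ and $Y=\alpha'\xi$. Hence $\tau=0$ and $\beta=-\alpha'/\alpha$, which can be made negative.
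- Otherwise, let $f$ be the last vertex of $Q$ on $P_t$. Keep a directed path from $X$ to $t$ followed by $P_t$. Also keep the branch $Q[f,s]\,P_s$, which meets that causal path only at $f$. Then $Y=X+\alpha'\xi$ and $z=Y+\alpha\xi$. For $\alpha+\alpha'\ne0$ we get $\tau=1$ and $\beta=\alpha/(\alpha+\alpha')$, which is unbounded below.

In every case, Lemma 6.5 gives (3.1). ∎

**Proof of Theorem 4.1.** We use the fact that marginals of log-concave functions are log-concave, and that a lower bound $cI$ on the Hessian of the negative logarithm passes to marginals (Prékopa, 1973; Brascamp and Lieb, 1976). Also, if $e^{-F}=\int e^{-\Psi}\,dm$, then

$$\nabla^2F=\mathrm E[\nabla^2\Psi]-\operatorname{Var}(\nabla\Psi). \tag{6.6}$$

Here derivatives are taken in the remaining variables, and moments under the density in $m$ proportional to $e^{-\Psi}$. Differentiation under the integral is valid when $\Psi$ has a bounded Hessian and is uniformly convex in $m$. It follows that regularity is preserved by surjective linear maps and by conditioning on coordinates.

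*Step 1: reduction.* The change of variables in Lemma 6.1 preserves the difference quotients in the theorem. The blocks of Lemma 6.4 are now independent and regular. Fix $\mathbf z$. Then $\mu(x,\mathbf z)$ is given by the ratio in (6.3) at $X=x$, with two changes. The $e_g$ are independent, with the regular conditional laws of $\tilde e_g$ given $\mathbf Z_g^-$. The weight is $L=\prod_ge^{-\varphi_g(g)}$, where $e^{-\varphi_g}$ is the likelihood of the proxies of $g$.

Each $\varphi_g$ is convex and bounded below, with bounded second derivative, and $\varphi_g=0$ if $g$ is not tapped. None of these objects depends on $x$.

Add independent $N(0,\varepsilon)$ noise to the term contributed by each edge of $\Gamma$. It suffices to treat $\varepsilon>0$, because the ratio converges as $\varepsilon\to0$ by dominated convergence.

*Step 2: a covariance identity.* For a density in $m$ proportional to $e^{-\Psi}$, with distribution function $\Phi$, put

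$$\langle f,h\rangle=\iint\big[\Phi(\min(m,m'))-\Phi(m)\Phi(m')\big]f(m)h(m')\,dm\,dm' .$$

The bracketed function is symmetric and nonnegative. Hoeffding's covariance identity and integration by parts give

$$\operatorname{Cov}(f,h)=\langle f',h'\rangle,\qquad\mathrm E[h]=\langle\Psi_{mm},h\rangle . \tag{6.7}$$

We use the first identity for functions with bounded derivatives and the second for bounded continuous $h$. This technique is taken from Menz and Otto (2013) and Saumard and Wellner (2018).

*Step 3: composition of kernels.* Call $e^{-F(v,w)}$ a *kernel* if $F$ is convex and $C^2$, with bounded Hessian and $\inf F_{ww}>0$. Its *slope* is the function $-F_{vw}/F_{ww}$. For $i=1,2$, take kernels $e^{-F^i}$ whose slopes $k_i$ lie in compact intervals $I_i$. Let $r_i$ be the second derivative of $F^i$ in its second argument. Define $e^{-F(v,w)}=\int e^{-\Psi}\,dm$ in one of two ways.

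*Parallel:* $\Psi=F^1(v,m)+F^2(v,w-m)$. Then $\Psi_{mm}=r_1+r_2$, and (6.6) and (6.7) give

$$F_{ww}=\langle r_1+r_2,r_2\rangle-\langle r_2,r_2\rangle=\langle r_1,r_2\rangle,$$

$$-F_{vw}=\langle r_1+r_2,k_2r_2\rangle+\langle k_1r_1-k_2r_2,r_2\rangle=\langle k_1r_1,r_2\rangle+\langle r_1,k_2r_2\rangle .$$

So the slope of $F$ lies in $I_1+I_2$.

*Series:* $\Psi=F^1(v,m)+\varphi(m)+F^2(m,w)$, with $\varphi$ as in Step 1. Convexity of $F^2$ and $\varphi$ gives $\Psi_{mm}\ge r_1+k_2^2r_2$. Hence

$$F_{ww}\ge\langle r_1,r_2\rangle+\langle k_2^2r_2,r_2\rangle-\langle k_2r_2,k_2r_2\rangle\ge\langle r_1,r_2\rangle,\qquad -F_{vw}=\langle k_1r_1,k_2r_2\rangle .$$

The last inequality uses symmetry and $(k_2(m)-k_2(m'))^2\ge0$. So the slope of $F$ lies in $\operatorname{conv}(\{0\}\cup I_1I_2)$.

In both cases $e^{-F}$ is a kernel. Indeed, $F$ is convex, its Hessian is bounded by (6.6), and (6.7) gives $\langle r_1,r_2\rangle\ge\inf r_1\,\inf r_2/\sup\Psi_{mm}$.

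*Step 4: induction.* For $H$ as in the proof of Theorem 3.1, let $I_H$ be the convex hull of the values of $b_H$ obtained by setting each interior $\lambda_g$ to $0$ or $1$. We claim that the weighted density of the output of $H$, given the input $v$, is a kernel with slope in $I_H$.

This holds for an edge, whose kernel is Gaussian with slope $b_{ts}$. Adding an error $e_m$ is a parallel composition with a kernel of slope zero. The intervals $I_H$ obey exactly the two rules of Step 3, so the claim follows by induction.

After adding $e_Y$, we obtain a kernel $e^{-F(x,y)}$ with slope $k\in I_\Gamma$. Put $r=F_{yy}$. Under the density in $y$ proportional to $e^{-F-\varphi_Y}$, (6.7) gives

$$\partial_x\mathrm E[Y]=-\operatorname{Cov}(F_x,Y)=\langle kr,1\rangle,\qquad\langle r+\varphi_Y'',1\rangle=1 .$$

Thus the derivative lies in $I_\Gamma$ if $Y$ is not tapped, and in $\operatorname{conv}(\{0\}\cup I_\Gamma)$ if it is. In either case that interval is $[\tau_{\min},\tau_{\max}]$. Integrating from $x$ to $x'$ completes the proof. ∎
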